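\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,fullpage}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\Select}{\mathsf{Select}}
\newcommand{\Median}{\mathsf{Median}}
\newcommand{\Int}{\mathsf{Int}}
\DeclareMathOperator{\ldim}{Ldim}
\DeclareMathOperator{\VCdim}{VCdim}
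\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\twr}{twr}
\DeclareMathOperator{\SOA}{SOA}

\begin{document}

\title{Samples and Shared Randomness for Replicable Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A class of Littlestone dimension $d$ can be learned replicably from $\poly(d)$ examples (Ghazi, Kumar, and Manurangsi, 2021). It can also be learned replicably with $\poly(d)$ shared random bits (Hopkins and Moran, 2025). Hopkins and Moran asked whether a single learner can meet both bounds.

We prove that the answer is no. There is a class of VC dimension at most $2$ and Littlestone dimension at most $d$ for which every replicable learner with finitely many shared bits needs $\Omega(4^d)$ examples. This holds in the realizable case, for improper learners, and with unlimited private randomness. The proof carries the Ramsey argument of Blondal, Gao, Hatami, and Hatami (2025) from infinite to finite Littlestone dimension.

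For classes of $N$ hypotheses, we also describe the tradeoff between the two resources. With $\poly(d,j)$ examples, the dependence of the number of shared bits on $N$ can be reduced to the $j$-fold iterated logarithm, even in the agnostic setting. Until the number of examples is exponential in $d$, a polynomial dependence on $j$ is necessary.
\end{abstract}

\section{Introduction}

We study binary classification in the PAC model~\cite{SB14}. The domain $X$ is finite or countably infinite, and a \emph{hypothesis} is a function $h:X\to\set{0,1}$. For a distribution $\cD$ on $X\times\set{0,1}$ and a nonempty class $\cH\subseteq\set{0,1}^X$, the \emph{population losses} of $h$ and of $\cH$ are
\[
\cL_\cD(h)\coloneqq\Pr_{(\bm x,\bm y)\sim\cD}[h(\bm x)\ne\bm y]
\qquad\text{and}\qquad
\cL_\cD(\cH)\coloneqq\inf_{h\in\cH}\cL_\cD(h).
\]
We call $\cD$ \emph{realizable} if $\cL_\cD(\cH)=0$. A \emph{learning rule} $\bm\cA$ assigns a random hypothesis $\bm\cA(S)$, not necessarily in $\cH$, to each finite sample $S$. Random variables are set in boldface, $[n]$ stands for $\set{1,\dots,n}$, and logarithms are in base $2$. We put $\log^{(0)}x\coloneqq x$ and $\log^{(j+1)}x\coloneqq\max\set{1,\log\log^{(j)}x}$, and $\log^*x$ is the least $j$ with $\log^{(j)}x\le1$.

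\paragraph{Replicability and shared randomness.}
A learner is replicable if two parties who run it on independent samples are likely to obtain the same hypothesis, provided that they use the same random seed~\cite{ILPS22,GKM21}. The seed is what the first party must publish so that the second can confirm the result. Its length, also called the \emph{certificate complexity}, was introduced as a resource in~\cite{DPVV23}.

\begin{definition}[Replicable Learner]\label{def:rep}
Let $\epsilon,\delta,\eta\in(0,1)$. An \emph{$(\epsilon,\delta,\eta)$-replicable learner} for $\cH$, with sample size $n\ge1$ and seed length $\ell\ge 0$, is a family of learning rules $(\bm\cA_r)_{r\in\set{0,1}^\ell}$ such that every realizable $\cD$ satisfies
\[
\Pr\big[\cL_\cD(\bm\cA_{\bm r}(\bm S))>\cL_\cD(\cH)+\epsilon\big]\le\delta
\qquad\text{and}\qquad
\Pr\big[\bm\cA_{\bm r}(\bm S)\ne\bm\cA_{\bm r}(\bm S')\big]\le\eta .
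\]
Here $\bm r$ is uniform and $\bm S,\bm S'\sim\cD^n$. These three variables and the private coins of the two runs are independent. The learner is \emph{agnostic} if both inequalities hold for every $\cD$.
\end{definition}

Two kinds of replicable learners are known for a class of Littlestone dimension $d$. Those of the first kind use a number of examples polynomial in $d$~\cite{GKM21,BGH+23}. They rely on correlated sampling, and their seeds grow with the size of the class. Those of the second kind have short seeds and large samples.

\begin{theorem}[\cite{HM25}]\label{thm:HM}
Every class $\cH$ of Littlestone dimension $d$ has an agnostic replicable learner with $\eta<\frac12$,
\[
n=2^{\poly(d)}\poly\big(\tfrac1\epsilon,\log\tfrac1\delta\big),
\qquad\text{and}\qquad
\ell=\poly(d)+O\big(\VCdim(\cH)\log\tfrac1\epsilon\big).
\]
\end{theorem}

Immediately after stating this theorem, Hopkins and Moran pose the following problem.

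\begin{question}[{\cite[Section 1.1.1]{HM25}}]\label{q:HM}
Can the sample size in Theorem~\ref{thm:HM} be reduced to $\poly(d,\frac1\epsilon,\log\frac1\delta)$ while the seed remains short?
\end{question}

\paragraph{The sample cost of a short seed.}
Our main theorem answers Question~\ref{q:HM} negatively, and shows how the size of the class enters the tradeoff.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $d\ge1$ and $N\ge4$ be integers.
\begin{itemize}
\item[(i)] Suppose $\epsilon<\frac12$ and $\delta+\eta<1$. There is a class $\cH$ with $\VCdim(\cH)\le2$ and $\ldim(\cH)\le d$ for which every $(\epsilon,\delta,\eta)$-replicable learner, of any finite seed length, satisfies
\[
\sqrt n\ge c\,2^d .
\]
There is also a class with the same bounds on its dimensions and with $|\cH|\le N$, for which every $(\epsilon,\delta,\eta)$-replicable learner satisfies
\[
\sqrt n\ge c\,\min\set{2^d,\ \log^*N-\log^*\ell}.
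\]
Here $c>0$ depends only on $\epsilon,\delta,\eta$.

\item[(ii)] If $\ldim(\cH)\le d$ and $|\cH|\le N$, then for all $\epsilon,\delta,\eta\in(0,1)$ and every integer $j\ge1$, the class $\cH$ has an agnostic $(\epsilon,\delta,\eta)$-replicable learner with
\[
n=\widetilde O\left(\frac{j^6d^6\,(d+\log\frac1\delta)}{\epsilon^2\eta^2}\right)
\qquad\text{and}\qquad
\ell=\widetilde O\left(d\,\big(j+\log^{(j)}N\big)\right).
\]
Here $\widetilde O$ hides a fixed power of $\log\frac{2dj}{\epsilon\eta}$.
\end{itemize}
\end{theorem}

By letting $N$ grow in (i), we see that no bound on the seed length in terms of $d,\epsilon,\delta,\eta$ is compatible with $o(4^d)$ examples, even for finite classes. Thus the answer to Question~\ref{q:HM} does not depend on which such bound is regarded as short.

Earlier lower bounds on the sample complexity of replicable learning, such as those of Larsen, Mathiasen, Pabbaraju, and Svendsen~\cite{LMPS26} and Zhang~\cite{Zha26a}, are stated in terms of $\log|\cH|$. Zhang also studies the shared randomness needed to implement replicable learners. A sample lower bound that applies to unrestricted seeds can be at most polynomial in $d$, whereas (i) is exponential. For upper bounds, the standard way to shorten a seed is Newman's argument~\cite{New91}, which leaves a length doubly logarithmic in the number of possible inputs. Part (ii) reaches every iterated logarithm.

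The two parts together give the following estimate for the combined cost.

\begin{corollary}\label{cor:cost}
Define the cost of a class as the least value of $n+\ell$ over its agnostic $(\frac14,\frac14,\frac14)$-replicable learners. Let $C(d,N)$ be the largest cost of a class with $\ldim(\cH)\le d$ and $|\cH|\le N$. For $d\ge2$ and $N\ge4$,
\[
\Omega\big(\min\set{4^d,\ (\log^*N)^2}\big)\ \le\ C(d,N)\ \le\ \min\set{2^{O(d\log d)},\ \poly(d,\log^*N)}.
\]
\end{corollary}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:main}~(ii) with $j=\log^*N$, and Proposition~\ref{prop:infinite} below. For the lower bound, take the finite class of Theorem~\ref{thm:main}~(i). If $\log^*\ell\le\frac12\log^*N$, then $n$ satisfies the bound. Otherwise $\ell$ does, since $\ell=\Omega((\log^*\ell)^2)$.
\end{proof}

We do not close the gap between $4^d$ and $2^{O(d\log d)}$, or determine the exact power of $\log^*N$. We make no claims about running time.

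\paragraph{Relation to global stability and privacy.}
A learning rule is \emph{globally stable} if, without a shared seed, it outputs one particular accurate hypothesis with probability bounded away from zero~\cite{BLM20}. Blondal, Gao, Hatami, and Hatami~\cite{BGHH25} gave a direct proof that no such rule exists when the Littlestone dimension is infinite, even if the probability may depend on the accuracy. Building on~\cite{ALMM19}, they use Ramsey's theorem to make the learner homogeneous on a long chain of thresholds. They then use the fact that a stable learner has a short list of likely outputs. Two slightly displaced samples must have almost the same average predictor, and homogeneity and accuracy together rule this out.

This is the idea behind Theorem~\ref{thm:main}~(i). A Ramsey argument tolerates any finite number of colours, so it can treat all $2^\ell$ seeds at once. The difficulty is that a class of Littlestone dimension $d$ contains only chains of length $O(2^d)$, which are far too short for Ramsey's theorem. We therefore slide a short chain along the directed paths of a graph of large chromatic number, and colour its positions.

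The theorem also limits the known equivalence between replicability and differential privacy. Every class of Littlestone dimension $d$ is privately learnable from $O(d\log d)$ examples, for fixed learning and privacy parameters~\cite{MY26}. Stemmer and Tsfadia~\cite{ST26} showed that this is tight already at VC dimension $2$. Over finite output spaces, a private learner can be made replicable with a roughly quadratic increase in the sample size~\cite{BGH+23}. By Theorem~\ref{thm:main}~(i), the increase must be nearly exponential for any such conversion whose seed length is bounded in terms of the sample size and the learning and privacy parameters.

\paragraph{Selection with a short seed.}
For Theorem~\ref{thm:main}~(ii), we need a substitute for correlated sampling. Two parties hold nearly equal scores on a very large set. Few elements score well, and the parties wish to agree on one of them.

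\begin{definition}[Sparse Score]
A function $s:U\to[0,1]$ is an \emph{$L$-sparse score} if $s(u)\ge\frac34$ for some $u\in U$, and $s(u)>\frac14$ for at most $L$ elements $u\in U$.
\end{definition}

\begin{theorem}\label{thm:select}
Let $b,j\ge1$ and $L\ge2$ be integers, and let $\eta\in(0,1)$. There are
\[
\kappa=\Omega\left(\frac{\eta}{j^3\log^2L}\right),
\qquad
\ell=O\left(\big(j+\log^{(j)}b\big)\,\log L\,\log^2\frac{2j\log L}{\eta}\right),
\]
and a deterministic procedure $\Select(s,r)\in\set{0,1}^b$, with $r\in\set{0,1}^\ell$, such that the following hold for all $L$-sparse scores $s,s'$ on $\set{0,1}^b$.
\begin{itemize}
\item[(i)] For every $r$, we have $s(\Select(s,r))\ge\frac12$.
\item[(ii)] If $\|s-s'\|_\infty\le\kappa$, then $\Pr_{\bm r}[\Select(s,\bm r)\ne\Select(s',\bm r)]\le\eta$.
\end{itemize}
\end{theorem}

\subsection{Preliminaries: Dimensions, Uniform Convergence, and Total Variation}

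The \emph{VC dimension} of $\cH$ is the largest size of a set of points on which $\cH$ realizes every labelling. Consider a complete binary tree whose internal nodes carry points of $X$, and in which the two edges below each node carry the labels $0$ and $1$. The tree is \emph{shattered} if the labelled points along each branch agree with some member of $\cH$. The \emph{Littlestone dimension} $\ldim(\cH)$ is the largest depth of a shattered tree, with $\ldim(\emptyset)=-1$. It is at least the VC dimension.

Suppose $0\le\ldim(\cG)<\infty$. For each $x$, at most one of the two classes $\set{h\in\cG:h(x)=y}$ has Littlestone dimension $\ldim(\cG)$. Let $\SOA_\cG(x)$ be the label $y$ whose class has the larger dimension, with ties going to $0$. This is the predictor of the Standard Optimal Algorithm~\cite{Lit88}. Imposing the other label at $x$ strictly lowers the dimension.

We write $\cL_S(h)$ for the fraction of examples in $S$ on which $h$ errs.

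\begin{theorem}[Uniform Convergence, {\cite[Theorem 6.8]{SB14}}]\label{thm:uc}
There is an absolute constant $C$ with the following property. Let $v\ge1$ and $\zeta,\delta\in(0,1)$. If $\VCdim(\cH)\le v$ and $n\ge C(v+\log\frac1\delta)/\zeta^2$, then for every $\cD$,
\[
\Pr_{\bm S\sim\cD^n}\Big[\sup_{h\in\cH}|\cL_{\bm S}(h)-\cL_\cD(h)|\le\zeta\Big]\ge1-\delta .
\]
\end{theorem}

For two finitely supported measures of the same total mass, their \emph{total variation distance} is
\[
\Delta(\mu,\mu')\coloneqq\sum_u\max\set{0,\mu(u)-\mu'(u)}=\max_A|\mu(A)-\mu'(A)| .
\]
Applying the same randomized map to both measures does not increase it. For probability distributions, the affinity $\sum_u\sqrt{P(u)Q(u)}$ is multiplicative over products, and the Cauchy--Schwarz inequality gives the standard bound
\begin{equation}\label{eq:affinity}
\Delta(P^n,Q^n)^2\le1-\Big(\sum_u\sqrt{P(u)Q(u)}\Big)^{2n}.
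\end{equation}

\begin{remark}[Random thresholds]\label{rem:threshold}
Let $\bm\theta$ be uniform on an arithmetic progression with $M$ terms and common difference $\sigma>0$. If $|a-a'|\le\sigma$, then the tests $a\ge\bm\theta$ and $a'\ge\bm\theta$ disagree with probability at most $1/M$. Indeed, a half-open interval of length $\sigma$ contains at most one term.
\end{remark}

\section{Theorem~\ref{thm:select}: Selection needs few shared bits}\label{sec:select}

The procedure $\Select$ is a binary search. It gives each element a weight exponential in its score, as in~\cite{MT07,GKM21}, cuts the current set at an approximate median of these weights, and keeps a side that still contains a high score. The total weight drops by a constant factor in each round, so $O(\log L)$ rounds suffice.

The main task is to agree on the cut. We use the recursion on prefix lengths from the private interior point problem~\cite{BNSV15}, with the heavy path and trimming of~\cite{KLM+20}. A recursion on prefix lengths was applied to replicable medians in~\cite{ILPS22}. In our version, each level of the recursion reads only two random thresholds.

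Let $\mu$ be a measure on a finite ordered set. A point $y$ is \emph{interior} to $\mu$ if $\mu\set{u\le y}>0$ and $\mu\set{u\ge y}>0$. To \emph{trim $\mu$ by $(a,a')$} is to delete its lowest $a$ units and its highest $a'$ units of mass, splitting atoms when necessary. If $y$ is interior to the trimmed measure, then
\begin{equation}\label{eq:trim}
\mu\set{u\le y}>a\qquad\text{and}\qquad\mu\set{u\ge y}>a'.
\end{equation}

\begin{lemma}\label{lem:trim}
Trimming two measures of equal mass by the same pair $(a,a')$ does not increase their total variation distance.
\end{lemma}

\begin{proof}
It suffices to treat one end at a time, say the upper end. The trimmed measures are $f\mu$ and $f'\mu'$, where each of $f,f'$ has the form $(1,\dots,1,t,0,\dots,0)$ with $t\in[0,1]$. Any two such functions are comparable. The trimmed measures have equal mass, so $\Delta$ is symmetric and we may assume $f\le f'$. Then $f\mu-f'\mu'\le f\cdot(\mu-\mu')\le\max\set{0,\mu-\mu'}$ pointwise.
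\end{proof}

We order binary strings of equal length lexicographically, and identify them with the integers they represent.

\begin{lemma}[Agreeing on a median]\label{lem:median}
Let $b\ge1$ and $T\ge3$ be integers, and let $M\ge8$ be a power of two. There is a deterministic procedure $\Median(P,r)$, with seed length $O\big((T+\log^{(T-2)}b)\log^2M\big)$, such that the following hold for all probability distributions $P,P'$ on $\set{0,1}^b$.
\begin{itemize}
\item[(i)] For every $r$, the point $y=\Median(P,r)$ satisfies $P\set{u<y}\le\frac34$ and $P\set{u>y}\le\frac34$.
\item[(ii)] If $\Delta(P,P')\le\frac1{28TM}$, then $\Pr_{\bm r}[\Median(P,\bm r)\ne\Median(P',\bm r)]\le 46T^2/M$.
\end{itemize}
\end{lemma}

\begin{proof}
Define
\[
\tau\coloneqq\frac1{28T},\qquad
\Theta\coloneqq\Big\{\tau\Big(1+\frac kM\Big):k\in[M]\Big\}\subseteq(\tau,2\tau],
\]
and let $b_0\coloneqq b$, $b_{i+1}\coloneqq\lceil\log(b_i+1)\rceil$, and $B\coloneqq2^{b_T}$. We define procedures $\Int_0,\dots,\Int_T$, each with its own block of the seed. The input of $\Int_i$ is a measure $\mu$ on $\set{0,1}^{b_i}$ of mass $\frac12-7\tau i\ge\frac14$. The procedure $\Median$ trims $P$ by $(\frac14,\frac14)$ and calls $\Int_0$.

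For a prefix $v$, let $\mu(v)$ be the mass of the strings that begin with $v$. For $i<T$, the procedure $\Int_i$ reads independent uniform thresholds $\bm\theta,\bm\theta'\in\Theta$ and does the following.
\begin{enumerate}
\item If some prefix $v$ of length less than $b_i$ has $\min\set{\mu(v0),\mu(v1)}\ge\bm\theta$, take the first such $v$ in a fixed order, and return $v10\cdots0$.
\item Otherwise, build $z\in\set{0,1}^{b_i}$ from the empty prefix by always appending the bit that retains more mass, with ties going to $0$. Let $\lambda(u)\in\set{0,\dots,b_i}$ be the length of the longest common prefix of $u$ and $z$. Let $\nu$ be the image of $\mu$ under $\lambda$, trimmed by $(2\tau,5\tau)$. Regard $\nu$ as a measure on $\set{0,1}^{b_{i+1}}$, and compute $k\coloneqq\Int_{i+1}(\nu)$.
\item If $k=b_i$, return $z$. Otherwise, let $w$ consist of the first $k+1$ bits of $z$. Return $w0\cdots0$ if $\mu\set{u<w0\cdots0}\ge\bm\theta'$, and return $w1\cdots1$ if not.
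\end{enumerate}
The procedure $\Int_T$ is a discretized form of correlated sampling by rejection~\cite{Hol07}. It reads $8B\log M$ independent uniform pairs $(u,k)\in\set{0,1}^{b_T}\times[BM]$, and \emph{accepts} a pair if $k\le BM\mu(u)$. It returns the string of the first accepted pair. If there is none, it returns the least point in the support of $\mu$.

\begin{claim}\label{claim:interior}
The output of $\Int_i(\mu)$ is always interior to $\mu$.
\end{claim}

\begin{proof}
We use downward induction on $i$. The claim is clear for $i=T$ and for an output of Step~1. In Step~2, $\mu(z)>0$, since each appended bit retains at least half of the mass. In particular, $z$ is interior.

By induction, $k$ is interior to $\nu$, so $k\le b_i$. Suppose $k<b_i$. The strings that do not begin with $w$ are those with $\lambda(u)\le k$, and by \eqref{eq:trim} their mass exceeds $2\tau\ge\bm\theta'$. Hence there is positive mass below $w0\cdots0$ if the test in Step~3 succeeds, and positive mass above $w1\cdots1$ if it fails. Since $\mu(w)\ge\mu(z)>0$, the output is interior in both cases.
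\end{proof}

\begin{claim}\label{claim:agree}
If $\Delta(\mu,\mu')\le\tau/M$, then $\Int_i(\mu)$ and $\Int_i(\mu')$, run with the same seed, differ with probability at most $\big((T-i)(28T+1)+17\big)/M$.
\end{claim}

\begin{proof}
First let $i=T$. Of the $B^2M$ possible pairs, $\mu$ accepts at least $BM/4-B\ge BM/8$. So it accepts none of the drawn pairs with probability at most $(1-\frac1{8B})^{8B\log M}\le1/M$. At most $2BM\Delta(\mu,\mu')+B\le2B$ pairs are accepted by exactly one of $\mu,\mu'$. The first drawn pair accepted by either measure, if it exists, is uniform among all such pairs. It is therefore rejected by one of them with probability at most $16/M$. The total is at most $17/M$.

Now let $i<T$. The prefixes of $\mu$-mass greater than $\tau$ form a tree with at most $\frac1{2\tau}$ leaves, and hence at most $\frac1{2\tau}$ nodes with two children. The same holds for $\mu'$. So, over all values of $\bm\theta$, at most $1/\tau=28T$ prefixes can pass the test of Step~1 in either run. By Remark~\ref{rem:threshold}, all the tests of Step~1 agree in the two runs, except with probability $28T/M$. When they agree, either the runs return the same string, or both proceed to Step~2.

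Suppose both proceed, and let $z',\lambda',\nu'$ refer to the second run. We show that $\Delta(\nu,\nu')\le\tau/M$, and that equal outputs of the recursive calls lead to the same output $z$ or the same prefix $w$. If $z=z'$, then $\lambda=\lambda'$, and both statements are immediate from Lemma~\ref{lem:trim}.

If $z\ne z'$, let $v$ be their longest common prefix, and let $e$ be its length. By symmetry, assume that $z$ begins with $v0$ and $z'$ begins with $v1$. Neither run stopped in Step~1, so $\mu(v1)<2\tau$ and $\mu'(v0)<2\tau$. It follows that
\[
\max\set{\mu(v),\mu'(v)}<4\tau+\Delta(\mu,\mu')\le5\tau .
\]
On strings that begin with $v$, both $\lambda$ and $\lambda'$ are at least $e$. On all other strings, $\lambda=\lambda'<e$. Thus trimming deletes all the mass that comes from strings beginning with $v$. Consequently, $\nu$ and $\nu'$ are supported on $\set{0,\dots,e-1}$, and they are also the trimmed images of $\mu$ and $\mu'$ under the common map $\min\set{\lambda,e}$. Lemma~\ref{lem:trim} gives $\Delta(\nu,\nu')\le\tau/M$. By Claim~\ref{claim:interior}, a common output $k$ of the recursive calls satisfies $k+1\le e$, so it yields the same $w$.

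The recursive calls use fresh bits, so the induction hypothesis applies to them. The threshold $\bm\theta'$ is independent of their outputs, so Step~3 adds at most $1/M$ to the probability of disagreement.
\end{proof}

Part (i) follows from Claim~\ref{claim:interior} and \eqref{eq:trim}. Part (ii) follows from Lemma~\ref{lem:trim} and Claim~\ref{claim:agree}, since $T(28T+1)+17\le46T^2$.

The seed has length $2T\log M+8B\log M\log(B^2M)$. The inequality $y+4\le4\max\set{2,y}$ gives $b_i\le\log^{(i)}b+3$ by induction. Hence $B\le16\log^{(T-1)}b$ and $B^2=O(\log^{(T-2)}b)$, which gives the stated length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Let $T\coloneqq j+2$ and $R\coloneqq\lceil10\log L\rceil$. Let $M$ be the least power of two with $M\ge50RT^2/\eta$, and let $\kappa\coloneqq1/(56RTM)$. Give each string the weight
\[
\omega(u)\coloneqq\max\set{1,L^{4s(u)-1}}-1,
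\]
and write $\omega(I)$ for the total weight of a set $I$. Starting from $I_0\coloneqq\set{0,1}^b$, perform the following for $i=1,\dots,R$, using a separate block of the seed in each round.
\begin{enumerate}
\item Let $P_i$ be the distribution on $I_{i-1}$ proportional to $\omega$, and let $y_i$ be the output of $\Median$ on $P_i$.
\item Draw $\bm\sigma_i$ uniformly from $\big\{\frac34-\frac i{4R}+\frac k{4RM}:k\in[M]\big\}$. If $s(y_i)\ge\bm\sigma_i$, output $y_i$ and stop.
\item Let $J\coloneqq\set{u\in I_{i-1}:u<y_i}$. If $J$ is nonempty and $\max_Js\ge\bm\sigma_i$, put $I_i\coloneqq J$. Otherwise put $I_i\coloneqq\set{u\in I_{i-1}:u>y_i}$.
\end{enumerate}
The value of $\kappa$ and, by Lemma~\ref{lem:median}, the seed length are as stated.

To prove (i), note that $\frac34-\frac i{4R}<\bm\sigma_i\le\frac34-\frac{i-1}{4R}$. By induction, every set $I_i$ that the procedure constructs satisfies
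\[
\max_{I_i}s\ge\frac34-\frac i{4R}\ge\frac12,
\qquad\text{and therefore}\qquad
\omega(I_i)\ge L-1\ge\frac L2\ge1 .
\]
On the other hand, $\omega(I_0)\le L^4$ by sparsity, and $\omega(I_i)\le\frac34\omega(I_{i-1})$ by Lemma~\ref{lem:median}~(i). As $(\frac34)^RL^4<1$, the set $I_R$ is never constructed. So the procedure outputs some $y_i$, and $s(y_i)\ge\bm\sigma_i\ge\frac12$.

To prove (ii), suppose the runs on $s$ and $s'$ enter round $i$ with the same set $I$. Let $\omega'$ be the weight defined by $s'$, and let
\[
\xi\coloneqq L^{4\kappa}-1\le4\kappa\log L\le\tfrac25\kappa R,
\]
where we used $2^t-1\le t$ for $t\in[0,1]$. We have $|\omega(u)-\omega'(u)|\le\xi\,(\omega(u)+1)$ for all $u$, and both weights vanish outside a set of at most $2L$ strings. Hence
\[
\Delta(P_i,P_i')\le\frac{\sum_{u\in I}|\omega(u)-\omega'(u)|}{\omega(I)}
\le\frac{\xi\,(\omega(I)+2L)}{\omega(I)}\le5\xi\le\frac1{28TM}.
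\]
By Lemma~\ref{lem:median}~(ii), the two medians differ with probability at most $46T^2/M$. If they agree, then each of the two tests against $\bm\sigma_i$ disagrees with probability at most $1/M$, by Remark~\ref{rem:threshold} and $\kappa\le\frac1{4RM}$. So the runs first separate in round $i$ with probability at most $50T^2/M\le\eta/R$. Summing over the rounds proves (ii).
\end{proof}

\section{Theorem~\ref{thm:main}~(i): Short seeds force large samples}\label{sec:lower}

Our hard classes come from directed graphs. All paths below are directed, and a \emph{$k$-path} is a path with $k$ vertices. The chromatic number $\chi(G)$ is that of the underlying undirected graph. Let $\twr_0(x)\coloneqq x$ and $\twr_{i+1}(x)\coloneqq2^{\twr_i(x)}$.

\begin{definition}[Path Class]
Let $G$ be a finite or countable acyclic digraph. The domain of the class $\cH(G,d)$ is the set of paths in $G$ with at most $2^{d-1}$ vertices. For each vertex $v$, the class contains the hypothesis $h_v$ defined by
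\[
h_v(x)=1\iff v\text{ lies on }x .
\]
\end{definition}

We say that $G$ has \emph{unique paths} if there is at most one path from any vertex to any other.

\begin{lemma}\label{lem:dims}
We have $\ldim(\cH(G,d))\le d$. If $G$ has unique paths, then $\VCdim(\cH(G,d))\le2$.
\end{lemma}

\begin{proof}
Consider a shattered tree of depth $D\ge1$ with root $x$. The $2^{D-1}$ branches that label $x$ with $1$ are realized by distinct hypotheses $h_v$ with $v$ on $x$. Hence $2^{D-1}\le2^{d-1}$.

Now suppose that $G$ has unique paths and that $x_1,x_2,x_3$ are shattered. There is a vertex $v$ on all three paths. There are also vertices $v_{12},v_{13},v_{23}$, each lying on exactly the two paths named by its index. Each of these three either is reachable from $v$ or can reach $v$, so two of them are of the same kind. After renaming, and reversing all arcs if necessary, we may assume that $v,v_{12},v_{13}$ occur on $x_1$ in this order. Since $G$ is acyclic, $v$ also precedes $v_{13}$ on $x_3$. The segments of $x_1$ and $x_3$ from $v$ to $v_{13}$ must coincide. Thus $v_{12}$ lies on $x_3$, a contradiction.
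\end{proof}

We use Zykov's graphs~\cite{Zyk49} with their usual orientation (see, for example,~\cite{CHMS23}). We recall the construction because we need a bound on its size.

\begin{proposition}\label{prop:zykov}
For every $k\ge1$, there is an acyclic digraph $Z_k$ with unique paths, at most $2^{2^k}$ vertices, and $\chi(Z_k)\ge k$.
\end{proposition}

\begin{proof}
Let $Z_1$ be a single vertex. To obtain $Z_{k+1}$, take disjoint copies of $Z_1,\dots,Z_k$. For each choice of vertices $v_1\in Z_1,\dots,v_k\in Z_k$, add a new vertex with arcs to $v_1,\dots,v_k$. No arc enters a new vertex or leaves a copy, and each new vertex sends one arc into each copy. So the graph is acyclic and has unique paths. In a proper colouring, we can greedily choose $v_i\in Z_i$ with distinct colours, and the corresponding new vertex needs one more colour. Finally, the number of vertices is at most $2\prod_{i=1}^k2^{2^i}\le2^{2^{k+1}}$.
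\end{proof}

The next lemma replaces the hypergraph Ramsey theorem. Its proof is the classical colour reduction for line digraphs~\cite{HE72}, which also underlies lower bounds in distributed computing~\cite{Lin92} and in compression with uncertain priors~\cite{HS14}.

\begin{lemma}\label{lem:ramsey}
Let $q,m,w\ge1$, and let $G$ be an acyclic digraph with $\chi(G)>\twr_{w-1}(qm)$. For every colouring of the $w$-paths of $G$ with $q$ colours, there is a $(w+m)$-path whose $m+1$ subpaths with $w$ vertices all have the same colour.
\end{lemma}

\begin{proof}
Say that an $a$-path $W'$ \emph{follows} an $a$-path $W$ if $W$ and $W'$ are the first and last $a$ vertices of an $(a+1)$-path. Call a colouring of the $a$-paths \emph{proper} if all such $W,W'$ get different colours. Note that every directed walk in $G$ is a path.

Suppose the conclusion fails. For a $w$-path $W$, let $t(W)\in\set{0,\dots,m-1}$ be the largest $t$ such that $W$ begins a $(w+t)$-path whose subpaths with $w$ vertices all have the same colour. If $W'$ follows $W$ and has the same colour, then $t(W)>t(W')$. Pairing the given colour with $t$ therefore gives a proper colouring of the $w$-paths with $qm$ colours.

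Let $\psi$ be a proper colouring of the $a$-paths with $q'$ colours, where $a\ge2$. Colour each $(a-1)$-path $V$ by the set $\set{\psi(W):W\text{ begins with }V}$. Suppose $V'$ follows $V$, and let $W$ be the $a$-path they form. Then $\psi(W)$ belongs to the colour of $V$. It does not belong to the colour of $V'$, because every $a$-path that begins with $V'$ follows $W$. So the $(a-1)$-paths have a proper colouring with $2^{q'}$ colours. After $w-1$ steps we obtain $\chi(G)\le\twr_{w-1}(qm)$, a contradiction.
\end{proof}

We prove a statement stronger than Theorem~\ref{thm:main}~(i). It allows the seed to be chosen with full knowledge of the distribution, and it asks only that the chosen rule have one likely and accurate output.

\begin{theorem}\label{thm:advice}
Let $\rho\in(0,1]$ and $\gamma\in(0,\frac12]$, and let $n\ge1$ and $K$ be integers with
\begin{equation}\label{eq:K}
\frac{4\pi\sqrt n}{\rho^2\gamma}\le K\le2^{d-1}.
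\end{equation}
Let $(\bm\cA_r)_{r\in\set{0,1}^\ell}$ be learning rules. Suppose that for every distribution $\cD$ realizable by $\cH(G,d)$, there are a seed $r$ and a hypothesis $h$ with
\[
\cL_\cD(h)\le\frac12-\gamma
\qquad\text{and}\qquad
\Pr_{\bm S\sim\cD^n}[\bm\cA_r(\bm S)=h]\ge\rho .
\]
Then $\chi(G)\le\twr_{3K}(\ell+3K)$.
\end{theorem}

Here is the plan. Each $(3K-1)$-path carries a threshold problem on $2K$ points. We colour the path by the short lists of labellings that the rules are likely to produce on this problem. Lemma~\ref{lem:ramsey} gives several consecutive shifts of one problem, all with the same lists.

We choose the distribution to vary so smoothly that $n\ll K^2$ examples cannot detect these shifts. A likely output for the first problem is then a likely output for each of them. Seen from the shifted positions, it gives more labellings than a list can hold, so two of them coincide. The hypothesis is therefore periodic with a short period, and it cannot distinguish the two sides of the threshold.

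\begin{proof}[Proof of Theorem~\ref{thm:advice}]
Assume that $\chi(G)>\twr_{3K}(\ell+3K)$. Put $m\coloneqq\lfloor2/\rho\rfloor$, $w\coloneqq3K-1$, and $\varphi\coloneqq\pi/(K+1)$. By \eqref{eq:K},
\begin{equation}\label{eq:params}
m<K,\qquad m\varphi\sqrt n\le\frac\rho2,\qquad m\varphi<\gamma .
\end{equation}
Let $p$ be the probability distribution on $[K]$ with $p(i)$ proportional to $\sin^2(i\varphi)$, and set $p(i)=0$ for all other integers. We have
\[
\sin((i-1)\varphi)+\sin((i+1)\varphi)=2\cos\varphi\,\sin(i\varphi),
\]
and $\sin(i\varphi)$ vanishes at $i=0$ and $i=K+1$. Multiplying by $\sin(i\varphi)$ and summing over $i\in[K]$ gives
\begin{equation}\label{eq:cos}
\sum_i\sqrt{p(i)\,p(i+1)}=\cos\varphi .
\end{equation}

For a $w$-path $W=(v_1,\dots,v_w)$ and $i\in[2K]$, let $x_i^W\coloneqq(v_i,\dots,v_{i+K-1})$. This is a point of the domain, since $K\le2^{d-1}$. Define $\cD_W$ by drawing $\bm i\sim p$ and returning one of
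\[
(x^W_{\bm i},1)\qquad\text{and}\qquad(x^W_{K+\bm i},0),
\]
each with probability $\frac12$. The vertex $v_K$ lies on $x_i^W$ exactly when $i\le K$, so $h_{v_K}$ realizes $\cD_W$.

Write $h|_W\coloneqq(h(x^W_1),\dots,h(x^W_{2K}))$. For each seed $r$, define the list
\[
\Lambda_r(W)\coloneqq\Big\{u\in\set{0,1}^{2K}:\Pr_{\bm S\sim\cD_W^n}\big[\bm\cA_r(\bm S)|_W=u\big]\ge\frac\rho2\Big\}.
\]
It has at most $m$ elements. Colour $W$ by the tuple $(\Lambda_r(W))_{r\in\set{0,1}^\ell}$. There are at most $q\coloneqq2^{2^{\ell+2K}}$ colours, and $qm\le q^2\le\twr_2(\ell+3K)$. Hence $\chi(G)>\twr_{w-1}(qm)$.

By Lemma~\ref{lem:ramsey}, there is a path $(v_1,\dots,v_{w+m})$ whose subpaths $W_t\coloneqq(v_{t+1},\dots,v_{t+w})$, for $0\le t\le m$, all have the same colour. Write $\cD_t\coloneqq\cD_{W_t}$. For $i\in[2K+m]$, write $x_i\coloneqq(v_i,\dots,v_{i+K-1})$, so that $x_i^{W_t}=x_{t+i}$. Let $r$ and $h$ be the seed and hypothesis that the assumption provides for $\cD_0$.

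\begin{claim}\label{claim:collision}
There are $0\le a<a'\le m$ with $h|_{W_a}=h|_{W_{a'}}$.
\end{claim}

\begin{proof}
By \eqref{eq:cos}, each of the two labels contributes $\frac12\cos\varphi$ to the affinity of $\cD_t$ and $\cD_{t+1}$. So \eqref{eq:affinity} gives
\[
\Delta(\cD_t^n,\cD_{t+1}^n)^2\le1-\cos^{2n}\varphi\le n\sin^2\varphi\le n\varphi^2 .
\]
By the triangle inequality and \eqref{eq:params}, $\Delta(\cD_0^n,\cD_t^n)\le\rho/2$ for all $t\le m$. Therefore
\[
\Pr_{\bm S\sim\cD_t^n}[\bm\cA_r(\bm S)=h]\ge\frac\rho2 ,
\]
and so $h|_{W_t}\in\Lambda_r(W_t)=\Lambda_r(W_0)$. There are $m+1$ values of $t$, and the list has at most $m$ elements.
\end{proof}

\begin{claim}\label{claim:loss}
We have $\cL_{\cD_0}(h)\ge\frac12-m\varphi$.
\end{claim}

\begin{proof}
For $0\le t\le K+m$, define the moving average
\[
f(t)\coloneqq\sum_{i=1}^Kp(i)\,h(x_{t+i}),
\qquad\text{so that}\qquad
\cL_{\cD_0}(h)=\frac12-\frac{f(0)-f(K)}2 .
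\]
By \eqref{eq:affinity} and \eqref{eq:cos}, the distance between $p$ and its shift by one is at most $\varphi$. Hence $|f(t+1)-f(t)|\le\varphi$.

Let $a,a'$ be as in Claim~\ref{claim:collision}, and put $e\coloneqq a'-a\le m$. We have $h(x_i)=h(x_{i+e})$ for $a<i\le a+2K$, and thus $f(t)=f(t+e)$ for $a\le t\le a+K$. Let $t^*$ be the first term of $a,a+e,a+2e,\dots$ that is at least $K$. Since $a<K$, we have $K\le t^*<K+m$ and $f(t^*)=f(a)$. It follows that
\[
|f(0)-f(K)|\le|f(0)-f(a)|+|f(t^*)-f(K)|\le2m\varphi .\qedhere
\]
\end{proof}

By \eqref{eq:params}, Claim~\ref{claim:loss} gives $\cL_{\cD_0}(h)>\frac12-\gamma$. This contradicts the choice of $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~(i)]
Let $\rho\coloneqq1-\delta-\eta$ and $\gamma\coloneqq\frac12-\epsilon$. Consider an $(\epsilon,\delta,\eta)$-replicable learner for a class $\cH(G,d)$. Fix a realizable $\cD$, and let $p_r(h)\coloneqq\Pr_{\bm S\sim\cD^n}[\bm\cA_r(\bm S)=h]$. With probability at least $\rho$, the two runs return the same hypothesis and its loss is at most $\epsilon$. The runs are independent given the seed, so
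\[
\rho\le2^{-\ell}\sum_r\ \sum_{h:\,\cL_\cD(h)\le\epsilon}p_r(h)^2\le\max_r\ \max_{h:\,\cL_\cD(h)\le\epsilon}p_r(h).
\]
Thus the rules satisfy the assumption of Theorem~\ref{thm:advice}. With $K\coloneqq\lceil4\pi\sqrt n/(\rho^2\gamma)\rceil$, we conclude that
\begin{equation}\label{eq:dichotomy}
2^d<2K\qquad\text{or}\qquad\chi(G)\le\twr_{3K}(\ell+3K).
\end{equation}

For the first assertion, let $G$ be the disjoint union of $Z_1,Z_2,\dots$. Its chromatic number is infinite, so $2^d<2K$.

For the second, let $G\coloneqq Z_k$ with $k\coloneqq\lfloor\log\log N\rfloor$, so that $|\cH(G,d)|\le N$. The second alternative in \eqref{eq:dichotomy} implies
\[
N\le\twr_2(k+1)\le\twr_{3K+2}(\ell+3K+1).
\]
Since $\log^*(x+1)\le\log^*x+1$ for integers $x\ge0$, this gives $\log^*N\le\log^*\ell+6K+3$. In both alternatives, therefore,
\[
\min\set{2^d,\ \log^*N-\log^*\ell}\le6K+3 .
\]
As $K=O(\sqrt n/(\rho^2\gamma))$, both assertions hold with $c=\Omega(\rho^2\gamma)$. The bounds on the dimensions follow from Lemma~\ref{lem:dims} and Proposition~\ref{prop:zykov}.
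\end{proof}

\section{Theorem~\ref{thm:main}~(ii): Short seeds for finite classes}\label{sec:upper}

To apply Theorem~\ref{thm:select}, we turn a sample into a sparse score on $\set{0,1}^X$ that changes little when the sample is redrawn.

The candidates come from known ideas. The sets $\cF_t$ below are a variant of the rank of Moran and Yan~\cite{MY26}, and are close to the irreducible classes of~\cite{GGKM21,Lyu26}. The counting argument is of the kind used by Blondal, P.~Hatami, Lalov, and Tretiak to bound list replicability by $(d+2)^d$; see the account in~\cite[Sections 1.4 and 25.3]{Zha26b}. We prove the version we need.

Fix $\epsilon\in(0,1)$ and a class $\cH$ with $\ldim(\cH)\le d$. Let $n_0=O(d/\epsilon^2)$ be the sample size in Theorem~\ref{thm:uc} for VC dimension $d+1$, error $\epsilon/8$, and failure probability $\frac12$. For $0\le t\le d+1$, set
\[
k_t\coloneqq n_0+(d+1)(d+1-t),
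\qquad\text{and let}\qquad
L\coloneqq(k_0+1)^d .
\]
Note that $\log L=O(d\log\frac{2d}\epsilon)$. For $\cG\subseteq\cH$, $f\in\set{0,1}^X$, and $A\subseteq X$, let $\cG[f,A]$ consist of the members of $\cG$ that agree with $f$ on $A$. Define
\[
\cF_t(\cG)\coloneqq\big\{f\in\set{0,1}^X:\ \ldim(\cG[f,A])\ge t\text{ for all }A\subseteq X\text{ with }|A|\le k_t\big\}.
\]
These sets grow with $\cG$. Moreover, $\cG\subseteq\cF_0(\cG)$ and $\cF_{d+1}(\cG)=\emptyset$.

\begin{lemma}[Few accurate candidates]\label{lem:candidates}
Let $\cG\subseteq\cH$ and $0\le t\le d$.
\begin{itemize}
\item[(i)] If $\cF_{t+1}(\cG)=\emptyset$, then $|\cF_t(\cG)|\le L$.
\item[(ii)] For every $\cD$ and every $f\in\cF_t(\cG)$, some $h\in\cG$ satisfies $\cL_\cD(f)\le\cL_\cD(h)+\frac\epsilon4$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), take $f\in\cF_t(\cG)$. Start with $\cG'\coloneqq\cG$, and repeat the following step while $\ldim(\cG')>t$. Let $g\coloneqq\SOA_{\cG'}$. Since $g\notin\cF_{t+1}(\cG)$, there is a set $A$ of at most $k_{t+1}$ points with $\ldim(\cG[g,A])\le t$. Choose $A$ as a function of $\cG'$ alone.
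\begin{itemize}
\item If $f$ agrees with $g$ on $A$, replace $\cG'$ by $\cG'[g,A]$. The process then ends.
\item Otherwise, pick $x\in A$ with $f(x)\ne g(x)$, and replace $\cG'$ by $\cG'[f,\set x]$.
\end{itemize}
Every step lowers the dimension, so there are at most $d$ steps. Given $\cG'$, a step has at most $k_{t+1}+1$ possible results. Hence at most $L$ final classes arise as $f$ varies.

It remains to see that the final class $\cG^*$ determines $f$. We have $\ldim(\cG^*)\le t$ and $\cG^*=\cG[f,A^*]$ for a set $A^*$ of at most $d+k_{t+1}=k_t-1$ points. Since $f\in\cF_t(\cG)$, every $x\in X$ satisfies
\[
\ldim(\cG^*[f,\set x])\ge t\ge\ldim(\cG^*).
\]
So $\cG^*$ is nonempty and $f=\SOA_{\cG^*}$.

For (ii), the class $\cH\cup\set f$ has VC dimension at most $d+1$. So there is a sample of size $n_0$ on which all its empirical losses are within $\epsilon/8$ of the population losses. As $n_0\le k_t$, some $h\in\cG$ agrees with $f$ on the points of this sample. Then $f$ and $h$ have the same empirical loss, which gives the inequality.
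\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~(ii)]
By identifying points that no member of $\cH$ distinguishes, we may assume that $b\coloneqq|X|\le2^N$. Hypotheses are then strings in $\set{0,1}^b$. Let $\Select$ and $\kappa$ be given by Theorem~\ref{thm:select} with parameters $b$, $j+1$, $L$, and $\eta/2$. Let $M$ be the least power of two with $M\ge4d/\eta$, and put
\[
\beta\coloneqq\frac{\epsilon}{2(d+2)},
\qquad
\zeta\coloneqq\frac\beta4\min\Big\{\kappa,\frac1M\Big\}.
\]
Call a sample $S$ \emph{good} for $\cD$ if $|\cL_S(h)-\cL_\cD(h)|\le\zeta$ for all $h\in\cH$. Choose $n$ by Theorem~\ref{thm:uc} so that a sample fails to be good with probability at most $\min\set{\delta,\eta/8}$.

For a sample $S$, a real number $a$, and $0\le t\le d+1$, define
\begin{gather*}
\cH_S(a)\coloneqq\Big\{h\in\cH:\cL_S(h)\le\inf_{h'\in\cH}\cL_S(h')+a\Big\},\\
c_t(f)\coloneqq\inf\set{a:f\in\cF_t(\cH_S(a))},
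\qquad
a_t\coloneqq\inf_{f\in\set{0,1}^X}c_t(f),
\end{gather*}
where $\inf\emptyset=\infty$. Then $a_0=0$ and $a_{d+1}=\infty$. The learner does the following.
\begin{enumerate}
\item Read a uniform $\bm\sigma\in\set{k\beta/M:k\in[M]}$ from the seed. Let $t\in\set{0,\dots,d}$ be the least index with $a_{t+1}\ge(t+1)\beta+\bm\sigma$, and put $\alpha\coloneqq t\beta+\bm\sigma$.
\item For each $f\in\set{0,1}^X$, let $s(f)$ be $1-(c_t(f)-\alpha)/\beta$, truncated to $[0,1]$.
\item Run $\Select$ on $s$ with the rest of the seed, and output the result.
\end{enumerate}

\begin{claim}\label{claim:sparse}
The function $s$ is always an $L$-sparse score. If $S$ is good, then every $f$ with $s(f)>\frac14$ satisfies $\cL_\cD(f)\le\cL_\cD(\cH)+\epsilon$.
\end{claim}

\begin{proof}
The choice of $t$, together with $a_0=0$, gives $a_t<\alpha$ and $a_{t+1}\ge\alpha+\beta$. By the first inequality, some $f$ has $s(f)=1$. Let $\cG\coloneqq\cH_S(\alpha+\frac34\beta)$. By the second inequality, $\cF_{t+1}(\cG)=\emptyset$. If $s(f)>\frac14$, then $c_t(f)<\alpha+\frac34\beta$, and hence $f\in\cF_t(\cG)$. By Lemma~\ref{lem:candidates}~(i), there are at most $L$ such $f$.

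We have $\alpha+\beta\le(d+2)\beta=\epsilon/2$ and $2\zeta\le\epsilon/4$. So if $S$ is good, every $h\in\cG$ has $\cL_\cD(h)\le\cL_\cD(\cH)+\frac34\epsilon$. Now apply Lemma~\ref{lem:candidates}~(ii).
\end{proof}

By Claim~\ref{claim:sparse} and Theorem~\ref{thm:select}~(i), the output has loss at most $\cL_\cD(\cH)+\epsilon$ with probability at least $1-\delta$.

For replicability, fix two good samples $S$ and $S'$. For every $a$, we have $\cH_S(a)\subseteq\cH_{S'}(a+4\zeta)$, and the same with $S$ and $S'$ exchanged. So each of the quantities $c_t(f)$ and $a_t$ either is infinite in both runs or differs between them by at most $4\zeta$. Since $4\zeta\le\beta/M$, Remark~\ref{rem:threshold} shows that the runs choose the same $t$, and hence the same $\alpha$, except with probability $d/M\le\eta/4$. In that case, their scores are within $4\zeta/\beta\le\kappa$ of each other. By Theorem~\ref{thm:select}~(ii), the outputs then differ with probability at most $\eta/2$. Finally, both samples are good except with probability $\eta/4$. The total is at most $\eta$.

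It remains to count. We have
\[
\frac1\zeta=O\left(\frac{j^3d^3\log^2(2d/\epsilon)}{\epsilon\eta}\right)
\qquad\text{and}\qquad
n=O\left(\frac{d+\log\frac1{\delta\eta}}{\zeta^2}\right),
\]
which gives the stated sample size. The seed consists of $\log M$ bits and the seed of $\Select$. Since $\log^{(j+1)}b\le\log^{(j)}N$, its length is $\widetilde O(d(j+\log^{(j)}N))$.
\end{proof}

The size of the class was used only in the call to $\Select$. Replacing that call by the random threshold for heavy hitters of~\cite{ILPS22} shows that the exponent in Theorem~\ref{thm:main}~(i) is optimal up to a factor of $O(\log d)$.

\begin{proposition}\label{prop:infinite}
Every class with $\ldim(\cH)\le d$, finite or not, has an agnostic $(\epsilon,\delta,\eta)$-replicable learner with
\[
n=\Big(\frac{2d}\epsilon\Big)^{O(d)}\cdot\frac1{\eta^2}\log\frac2{\delta\eta}
\qquad\text{and}\qquad
\ell=O\Big(d\log\frac{2d}\epsilon+\log\frac1\eta\Big).
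\]
\end{proposition}

\begin{proof}
Let $M'$ be the least power of two with $M'\ge4L/\eta$. Use the preceding learner with $\kappa\coloneqq\frac1{2M'}$, and change Step~3 as follows. Read a uniform $\bm\theta\in\set{\frac14+\frac k{2M'}:k\in[M']}$ from the seed. The set $\set{f:s(f)\ge\bm\theta}$ is finite and nonempty. Output its first element in a fixed linear order on $\set{0,1}^X$.

The output has score greater than $\frac14$, so Claim~\ref{claim:sparse} gives accuracy. For two $L$-sparse scores within $\kappa$ of each other, at most $2L$ hypotheses can pass either test. By Remark~\ref{rem:threshold}, the two sets differ with probability at most $2L/M'\le\eta/2$. The rest of the analysis is unchanged, and now $1/\zeta=O(dL/(\epsilon\eta))$.
\end{proof}

\end{document}
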